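# How Much Can a Nonlinear Covariance Matrix Estimator Improve Linear Discriminant Analysis? A Geometric-Mean Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear covariance matrix estimators can make regularized linear discriminant analysis (RLDA) more accurate than linear shrinkage. In this paper, we determine the largest possible advantage, measured in training data. Consider two Gaussian classes in dimension $p$, with arbitrary means and an arbitrary common covariance matrix. Whatever error a rotation-equivariant estimator attains with $n$ observations, linear shrinkage attains with $N\ge\sqrt{(n+4)p}$ observations, up to a term $C\sqrt{n/N}$ with $C$ absolute. The comparison extends to every classifier that depends only on pairwise distances. As $n$ and $p/n$ grow, the threshold $\sqrt{np}$ is exact, including its constant. The threshold is caused by positivity. Below it, there are populations on which every positive semidefinite equivariant estimator, however nonlinear, loses to an indefinite one trained on only $n$ observations. If linear shrinkage may use a negative parameter, the threshold disappears, and the comparison holds uniformly in the dimension.

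## I. Introduction

Linear discriminant analysis (LDA) [1] requires the inverse of the within-class covariance matrix. When the dimension $p$ is not small relative to the training size $n$, the sample covariance matrix $S$ has to be regularized before it is inverted. The classical choice is linear shrinkage, $S+\gamma I$ [2]. Its misclassification rate is well understood when $p$ and $n$ grow proportionally [3]–[5].

Many nonlinear alternatives exist, such as those of [6] and [7]. Mahadi *et al.* [8] proposed the NL-RLDA classifier, which uses the positive semidefinite (PSD) matrix $S(S+\gamma I)^{-2}$ in place of the inverse. In their experiments it often outperforms linear shrinkage, especially when data are scarce. This raises two questions. How large can the advantage of a nonlinear estimator be? And is a sufficiently good PSD estimator all that LDA needs?

Earlier work optimizes the estimator within particular models. Lolas [9] treats LDA with isotropic random means, and Sifaou *et al.* [10] treat spiked covariance matrices. For regression, spectral filters are analyzed and optimized in [11]–[13], and are compared instance by instance with principal component regression in [14] and [15]. Minimax bounds for anisotropic Gaussian classification appear in [16].

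The closest results concern negative regularization. It can be optimal in regression [17], [18]. Chang *et al.* [19] showed that it yields perfect classification in a strongly spiked model with $n$ fixed and $p\to\infty$. Finite-sample bounds for ridge classifiers, under a condition on the tail of the spectrum, are given in [20]. To our knowledge, no earlier result bounds the advantage of all nonlinear estimators over linear shrinkage on all Gaussian populations, or identifies a limit shared by all PSD estimators.

Our contributions are the following.

- We prove a finite-sample lower bound on the error of every equivariant RLDA classifier, with no assumption on the spectrum or the means. We extend it to all distance-based classifiers.
- We show that linear shrinkage with about $\sqrt{np}$ observations reaches this bound, up to an explicit remainder. With a parameter of either sign, $O(n/\epsilon^2)$ observations reach it within $\epsilon$, in every dimension.
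- We show that $\sqrt{np}$ is the exact threshold as $n,p/n\to\infty$. No PSD equivariant estimator has a smaller threshold, even on the equicorrelated covariance model of [8].

Section II gives the background, and Section III presents the general bounds. Section IV evaluates two models on which the bounds are sharp. Section V concludes the paper. The proofs of the theorems are in the appendices.

### A. Notations

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\preceq$ the semidefinite order. The standard Gaussian distribution function is $\Phi$, and $e_j$ is the $j$th basis vector. The letter $g$ denotes a standard Gaussian vector. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

## II. Background

### A. Linear Discriminant Analysis

A *population* consists of two equally likely classes $\mathcal N(\mu_i,\Sigma)$, $i=0,1$, in $\mathbb R^p$, with $\Sigma\succ0$ and $\mu=\mu_0-\mu_1\ne0$. Training sizes are even and at least four, and half of the observations come from each class.

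Let $m_0,m_1$ be the sample means and $S$ the pooled sample covariance matrix. Put $m=m_0-m_1$, $\bar m=(m_0+m_1)/2$, $\bar\mu=(\mu_0+\mu_1)/2$ and $\delta=\Sigma^{-1/2}\mu$. An orthogonal transformation of the $n$ observations gives

$$
S=\frac{\Sigma^{1/2}ZZ^T\Sigma^{1/2}}{n-2},\qquad m=\Sigma^{1/2}y,\qquad \bar m=\bar\mu+\frac{\Sigma^{1/2}z_{n-1}}{\sqrt n}. \tag{1}
$$

Here $Z=[z_1,\dots,z_{n-2}]$, $y=\delta+\rho g$, $\rho=2/\sqrt n$, and $g,z_1,z_2,\dots$ are independent standard Gaussian vectors.

A weight vector $w$ assigns $x$ to class 0 when $(x-\bar m)^Tw>0$. Its *deflection* is
$$\nu(w)=\frac{\mu^Tw}{\sqrt{w^T\Sigma w}},\qquad \nu(0)=0.$$
If $w$ is a function of $(S,m)$, it is independent of $\bar m$, and its expected misclassification rate is

$$
\mathbb E\,\Phi\left(-\frac{\nu(w)}{2\sqrt{1+1/n}}\right). \tag{2}
$$

### B. Regularized Linear Discriminant Analysis

RLDA uses $w=Hm$, where $H$ replaces $\Sigma^{-1}$. A symmetric matrix $H=H(S)$ is *equivariant* if $H(OSO^T)=OH(S)O^T$ for every orthogonal $O$. We compare five families of classifiers.

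| Family | Members |
|---|---|
| $\mathsf L$ | Linear shrinkage: $H=(I+S/\gamma)^{-1}$ with $\gamma>0$ |
| $\mathsf L^\pm$ | The same formula with any real $\gamma\ne0$ |
| $\mathsf P$ | All equivariant $H\succeq0$ |
| $\mathsf E$ | All equivariant $H$ |
| $\mathsf D$ | All rules, possibly randomized, that use only the training labels and the Euclidean distances among the training and test points |

Thus $\mathsf L\subset\mathsf P\subset\mathsf E\subset\mathsf D$ and $\mathsf L\subset\mathsf L^\pm\subset\mathsf E$.

The family $\mathsf P$ contains the estimator of [6] and, for each parameter value, NL-RLDA and the estimators of [7] with scalar targets. The family $\mathsf D$ also contains nearest-neighbor rules and support vector machines with linear or radial kernels. It contains ridge logistic regression with a free intercept, and cross-validated versions of all these methods. It excludes methods that use the coordinate axes, such as sparse classifiers.

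For a given population, let $\varepsilon_{\mathsf X}(n)$ be the infimum of the expected error over the family $\mathsf X$ at training size $n$. The member of the family may therefore be tailored to the population.

An equivariant $H$ commutes with every orthogonal matrix that commutes with $S$. It is therefore scalar on each eigenspace of $S$, and $w=Hm$ satisfies

$$
w\in\operatorname{span}(m)+\operatorname{range}(S). \tag{3}
$$

## III. The Geometric-Mean Law

### A. Definitions

For $\kappa>0$, define

$$
\begin{aligned}
\mathrm{df}(\kappa)&=\operatorname{tr}[\Sigma^2(\Sigma+\kappa I)^{-2}],\\
A&=\mu^T(\Sigma+\kappa I)^{-1}\mu, & B&=\mu^T\Sigma(\Sigma+\kappa I)^{-2}\mu,\\
a&=\kappa\,\mu^T(\Sigma^2+\kappa^2I)^{-1}\mu, & b&=\mu^T\Sigma(\Sigma^2+\kappa^2I)^{-1}\mu,
\end{aligned}
$$

and

$$
\bar\nu=\sqrt{b+\frac{a^2}{b+4}}. \tag{4}
$$

The function $\mathrm{df}$ decreases continuously from $p$ to $0$. The ratio $A/\sqrt B$ is the deflection of the population ridge vector $(\Sigma+\kappa I)^{-1}\mu$.

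### B. A Performance Limit for All Estimators

**Theorem 1.** *The following hold for every population.*

*(i) If $\mathrm{df}(\kappa)\ge n+4$, then $\varepsilon_{\mathsf E}(n)\ge\Phi(-\bar\nu/2)$. The same bound holds for every function $w$ of $(S,m)$ that satisfies (3).*

*(ii) If $\ell\ge1$ is an integer and $\mathrm{df}(\kappa)\ge n+\ell+4$, then*
$$\varepsilon_{\mathsf D}(n)\ge\Phi(-\bar\nu/2)-C\ell^{-1/6}.$$

*(iii) For every $\kappa>0$ and $0\le e\le4$,*

$$
\bar\nu^2+e\le\frac{(A+e)^2}{B+e}. \tag{5}
$$

*In particular, $\bar\nu\le A/\sqrt B$.*

*Proof:* See Appendix B.

Thus no nonlinear estimator trained on $n$ observations can outperform the population ridge rule with $n+4$ degrees of freedom.

The use of (3) to obtain lower bounds is familiar from kernel methods [21]. What we add is an exact one-sided bound on the resulting random projection, together with the comparison (5).

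### C. Performance of Linear Shrinkage

**Theorem 2.** *For every population and all training sizes $n,N$, put*
$$t=\min\left\{1,\frac{N}{\sqrt{(n+4)p}}\right\}.$$
*Then*

$$
\varepsilon_{\mathsf L}(N)\le\Phi\big(t\,\Phi^{-1}(\varepsilon_{\mathsf E}(n))\big)+C\sqrt{n/N}, \tag{6}
$$

$$
\varepsilon_{\mathsf L^\pm}(N)\le\varepsilon_{\mathsf E}(n)+C\sqrt{n/N}. \tag{7}
$$

*For each integer $\ell\ge1$, both bounds remain true with $\min\{1/2,\ \varepsilon_{\mathsf D}(n)+C\ell^{-1/6}\}$ in place of $\varepsilon_{\mathsf E}(n)$, provided that $n$ is replaced by $n+\ell$ in $t$ and in the remainder. In every case, $\gamma$ can be chosen independently of the class means.*

*Proof:* See Appendix C.

When $N\ge\sqrt{(n+4)p}$, the right-hand sides of (6) and (7) coincide.

The geometric mean arises as follows. Put $T=\Sigma(\Sigma+\kappa I)^{-1}$. With $N$ observations, linear shrinkage imitates the population ridge rule when

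$$
\gamma=\kappa\left(1-\frac{\operatorname{tr}T}{N-2}\right). \tag{8}
$$

Theorem 1 calls for $\operatorname{tr}T^2=n+4$, whereas $\gamma>0$ requires $\operatorname{tr}T<N-2$. The Cauchy–Schwarz inequality $\operatorname{tr}T\le\sqrt{p\operatorname{tr}T^2}$ links the two conditions.

**Remark 1.** Explicit constants are available in the double-asymptotic regime. Suppose that $\|\Sigma\|$, $\|\Sigma^{-1}\|$ and $\|\mu\|$ are bounded, $p/n\to c_0>1$, and $N/n\to r>\sqrt{c_0}$. Choose $\kappa$ with $\mathrm{df}(\kappa)=n+4$. The known asymptotics of linear shrinkage [3], [4] state that the rule (8) has deflection
$$\sqrt{1-1/r}\,\frac{A}{\sqrt{B+4/r}}+o_P(1).$$
By (5) with $e=4/r$, the main term is at least
$$\sqrt{1-1/r}\,\Big(\sqrt{\bar\nu^2+4/r}-2/\sqrt r\Big).$$
This remark is not used below.

### D. Setting the Regularization Parameter Value

The value (8) depends on $\Sigma$, but it can be replaced by validation. Draw $N'$ further labeled points from the population, and choose $\gamma$ to minimize their empirical error.

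For each point, the score is a rational function of $\gamma$ whose numerator and denominator have degree at most $N$. The family therefore produces at most $CNN'$ decision patterns on $2N'$ points. By the Vapnik–Chervonenkis inequality [22, Ch. 12], validation adds at most $C\sqrt{\log(NN')/N'}$ to (6) and (7). With $N'=\lceil\sqrt N\rceil$, this term vanishes as $N\to\infty$, and the total training size is $(1+o(1))N$.

## IV. Performance Evaluation

We now evaluate two models analytically. Throughout this section,

$$
n\to\infty,\qquad N\to\infty,\qquad R=\sqrt{p/n}\to\infty,\qquad \frac{N}{\sqrt{np}}\to\tau\in[0,\infty). \tag{9}
$$

Equal training sizes, $N=n$, correspond to $\tau=0$.

- **Model 1.** Let $\Sigma=\operatorname{diag}(\sigma,1,\dots,1)$, where $\sigma/p$ has a finite positive limit. Let $\mu=\beta\sqrt\sigma\,e_1+\sqrt{sR}\,e_2$, with $\beta,s>0$ fixed. Up to rotation and scale, $\sigma=1+p/9$ gives the covariance matrix with unit diagonal and off-diagonal entries $0.1$ used in [8].
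- **Model 2.** Let $\Sigma=\operatorname{diag}(K_1R,K_2R,1,\dots,1)$ and $\mu=\sum_{j=1}^2\beta_j\sqrt{K_jR}\,e_j$, with $K_1>K_2>1$ and $\beta_1,\beta_2>0$ fixed.

**Theorem 3.** *Assume (9). In Model 1,*

$$
\lim\varepsilon_{\mathsf E}(n)=\lim\varepsilon_{\mathsf D}(n)=\Phi\left(-\frac12\sqrt{\beta^2+\frac{s^2}{\beta^2+4}}\right), \tag{10}
$$

$$
\liminf\varepsilon_{\mathsf P}(N)\ge\Phi\left(-\frac12\Big(\beta+\frac{\tau s}{\beta}\Big)\right). \tag{11}
$$

*In Model 2, put $f=\dfrac{K_2(1+\tau K_1)}{K_1(1+\tau K_2)}$. Then*

$$
\limsup\varepsilon_{\mathsf P}(n)\le\Phi\left(-\frac12\sqrt{\textstyle\sum_j\beta_j^2(1-K_j^{-2})}\right), \tag{12}
$$

$$
\liminf\varepsilon_{\mathsf L}(N)\ge\Phi\left(-\frac{\beta_1^2+f\beta_2^2}{2\sqrt{\beta_1^2+f^2\beta_2^2}}\right). \tag{13}
$$

*Proof:* See Appendix D.

For example, take $\beta=1$, $s=10$ and $N=n$ in Model 1. Every PSD equivariant estimator has limiting error above $30.8\%$, while an indefinite one attains $1.1\%$.

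**Corollary 1.** *Assume (9). Let $(\mathsf X,\mathsf Y)$ be any of the pairs $(\mathsf L,\mathsf P)$, $(\mathsf P,\mathsf E)$, $(\mathsf L,\mathsf D)$, and put*
$$\Gamma=\sup\,[\varepsilon_{\mathsf X}(N)-\varepsilon_{\mathsf Y}(n)],$$
*where the supremum is over all populations in $\mathbb R^p$. Then*

$$
\limsup\Gamma\le0\ \text{ if }\tau\ge1,\qquad
\liminf\Gamma>0\ \text{ if }\tau<1,\qquad
\liminf\Gamma\ge\tfrac12\ \text{ if }\tau=0 .
$$

*For $0<\tau<1$, the factor $t$ in (6) cannot be replaced by a constant larger than $\tau$, even if $\mathsf L$ is enlarged to $\mathsf P$.*

*Proof:* For $\tau\ge1$, apply Theorem 2 with $\ell=\lceil\sqrt n\rceil$. Then $t\to1$ and $n/N\to0$.

In Model 1, the ratio of the deflection in (11) to that in (10) tends to $\tau$ when first $s\to\infty$ and then $\beta\to\infty$. This proves the last assertion and gives a positive gap for $(\mathsf P,\mathsf E)$ when $\tau<1$. For $\tau=0$, let $\beta\to0$ and $s\to\infty$. The pair $(\mathsf L,\mathsf D)$ follows by inclusion.

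In Model 2, the squared deflections in (12) and (13) fall short of $\beta_1^2+\beta_2^2$ by
$$\frac{\beta_1^2}{K_1^2}+\frac{\beta_2^2}{K_2^2}\qquad\text{and}\qquad\frac{\beta_1^2\beta_2^2(1-f)^2}{\beta_1^2+f^2\beta_2^2},$$
respectively. Let $K_1\to\infty$ and then $\beta_1\to\infty$. The limits are $\beta_2^2/K_2^2$ and $\beta_2^2/(1+\tau K_2)^2$. The second is larger when $K_2>1/(1-\tau)$. For $\tau=0$, let $K_1\to\infty$, and then let $\beta_1\to0$ and $\beta_2\to\infty$. ∎

**Remark 2.** NL-RLDA belongs to $\mathsf P$, so (6) limits its advantage and (11) applies to it. Since it discards the null space of $S$, it has no guarantee like (6) of its own.

To see this, take $\Sigma=\operatorname{diag}(\sigma_0,1,\dots,1)$, $\mu=re_1$ and $N\le p+1$. Let $z$ be the first row of $Z$, and let $Z'$ contain the other rows. Every $w\in\operatorname{range}(S)$ satisfies
$$|\nu(w)|\le r\sqrt{\sigma_0}\,\|z\|/s_{\min}(Z'),$$
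where the least singular value $s_{\min}(Z')$ is almost surely positive. If $r\to\infty$ and $r\sqrt{\sigma_0}\to0$, the error of NL-RLDA tends to $1/2$. The error of the rule $H=I$, trained on four observations, tends to zero.

## V. Conclusion

We have determined how much training data a nonlinear covariance matrix estimator can save in LDA. When $n$ and $p/n$ are large, $n$ observations used nonlinearly can be worth up to $\sqrt{np}$ observations used with linear shrinkage, and never more. The same threshold separates PSD estimators from indefinite ones. Linear shrinkage with a parameter of either sign matches every distance-based classifier to any fixed accuracy, using a constant factor more data.

The results assume balanced Gaussian classes with a common covariance matrix. Theorems 1 and 2 hold for all $n$ and $p$, while sharpness is established as $n,p/n\to\infty$.

## Appendix A: Mathematical Tools

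Let $Z$ be a $q\times k$ matrix of independent standard Gaussian entries. We use two standard facts [23].

**(F1)** If $q\ge k$, all singular values of $Z$ lie within $\sqrt k+x$ of $\sqrt q$, with probability at least $1-2e^{-x^2/2}$.

**(F2)** For diagonal $\Lambda\succeq0$, with probability at least $1-2e^{-k}$,
$$\|Z^T\Lambda Z-(\operatorname{tr}\Lambda)I\|\le C\big(\sqrt{k\operatorname{tr}\Lambda^2}+k\|\Lambda\|\big).$$

The second fact follows from Bernstein's inequality on a $1/4$-net of the unit sphere in $\mathbb R^k$.

**Lemma 1.** *(i) Let $Q=\|Fg+q\|^2$ for a fixed matrix $F$ and vector $q$. For $\eta>0$,*
$$\mathbb E\frac{\eta}{Q+\eta}\le2\sqrt{\eta/\mathbb EQ}.$$

*(ii) Let $y=\delta+\rho g$, $0\preceq M\preceq I$ and $\operatorname{tr}M\ge r+4$, with $r\ge0$. Let $J\succeq0$ commute with $M$. Then*
$$
\mathbb E\frac1{y^TMy}\le\frac1{\delta^TM\delta+\rho^2r},\qquad
\mathbb E\frac{(\delta^TJy)^2}{y^TMy}\le\frac{(\delta^TJ\delta)^2+\rho^2\|J\delta\|^2}{\delta^TM\delta+\rho^2r}.
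$$

*Proof:* (i) By the singular value decomposition, $Q$ has the law of a sum $\sum_j(f_jg_j+q_j)^2$. The Laplace transform of the $j$th term is
$$(1+2sf_j^2)^{-1/2}\exp\Big(-\frac{sq_j^2}{1+2sf_j^2}\Big)\le(1+2sf_j^2+2sq_j^2)^{-1/2}.$$
Hence $\mathbb Ee^{-sQ}\le(2s\,\mathbb EQ)^{-1/2}$. Integrate this against $\eta e^{-s\eta}\,ds$.

(ii) Put $\phi(s)=\mathbb Ee^{-sy^TMy}$ and $x=1+2s\rho^2$. Under the law tilted by $e^{-sy^TMy}$, we have $y\sim\mathcal N(W\delta,\rho^2W)$, where $W=(I+2s\rho^2M)^{-1}$. Since $I/x\preceq W\preceq I$,
$$-\frac{\phi'}{\phi}\ge\frac{\delta^TM\delta}{x^2}+\frac{\rho^2(r+4)}{x}.$$
It follows that $-(x^2\phi)'\ge(\delta^TM\delta+\rho^2r)\phi$. Integrating over $s\ge0$ gives the first bound.

Under each tilted law, the second moment of $\delta^TJy$ is at most $(\delta^TJ\delta)^2+\rho^2\|J\delta\|^2$. This gives the second bound. ∎

Approximate formulas for expected random projections appear in [24]. The next lemma is one-sided and has no error term.

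**Lemma 2.** *Let $P$ be the orthogonal projector onto the span of $k$ independent $\mathcal N(0,\Lambda)$ vectors, where $\Lambda\succ0$. If $\operatorname{tr}[\Lambda(\Lambda+I)^{-1}]\ge k+3$, then*
$$\mathbb E[I-P]\succeq(I+\Lambda)^{-1}.$$

*Proof:* Take $\Lambda=\operatorname{diag}(\lambda_j)$. Write the rows of the data matrix as $\sqrt{\lambda_j}\,x_j^T$, with $x_j$ independent and standard Gaussian in $\mathbb R^k$. Fix $i$ and $\eta>0$, and put
$$G=\eta I+\sum_{j\ne i}\lambda_jx_jx_j^T,\qquad u=\operatorname{tr}G^{-1},$$
$$p_{jr}=\lambda_jx_j^TG^{-r}x_j,\qquad \phi_j(u)=\frac u{1+\lambda_ju}.$$
For $j\ne i$, differentiation with respect to $x_j$ gives
$$\operatorname{div}(G^{-1}x_j)=u-up_{j1}-p_{j2},\qquad \nabla u=-2\lambda_jG^{-2}x_j.$$
Apply Gaussian integration by parts to the field $\lambda_j\phi_j(u)G^{-1}x_j$. After rearranging,
$$\mathbb E[\lambda_ju\phi_j]=\mathbb E[up_{j1}+\lambda_j\phi_jp_{j2}+2\lambda_j\phi_j'p_{j3}].$$

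We have $\lambda_j\phi_j\le1$ and $\lambda_j\phi_j'\le1/(4u)$. The sums over $j\ne i$ of $p_{j1}$, $p_{j2}$ and $p_{j3}$ are at most $k$, $u$ and $u^2$, respectively. Therefore
$$\mathbb E\sum_{j\ne i}\frac{\lambda_ju^2}{1+\lambda_ju}\le\Big(k+\frac32\Big)\mathbb Eu.$$
Each summand is convex in $u$. With $\bar u=\mathbb Eu$, Jensen's inequality gives
$$\sum_{j\ne i}\frac{\lambda_j\bar u}{1+\lambda_j\bar u}\le k+\frac32.$$
The left side increases with $\bar u$ and is at least $k+2$ at $\bar u=1$. Thus $\bar u\le1$. By monotone convergence, this also holds for $\eta=0$.

With $\eta=0$, we have $1-P_{ii}=(1+\lambda_ix_i^TG^{-1}x_i)^{-1}$. By Jensen's inequality, its mean is at least $(1+\lambda_i)^{-1}$. The off-diagonal entries of $\mathbb EP$ vanish by sign symmetry. ∎

The next proof uses the smoothing method for Gaussian polynomials of [25].

**Lemma 3.** *Let $\Pi$ be an orthogonal projector, and let $F$ be symmetric with $\|\Pi F\|_F=1$. Put $f_s=\frac12g^TFg+s\,q^Tg$. The total variation distance between the laws of $((I-\Pi)g,f_1)$ and $((I-\Pi)g,f_{-1})$ is at most $C\|q\|^{1/3}$.*

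*Proof:* We may assume $0<\|q\|\le1$. For $|s|\le1$ and $0<\eta\le1$, put
$$X=\Pi(Fg+sq),\qquad Q=\|X\|^2,\qquad \chi=\frac Q{Q+\eta}.$$
Since $\mathbb EQ\ge1$, Lemma 1 gives $\mathbb E(1-\chi)\le2\sqrt\eta$.

Let $\varphi=\varphi((I-\Pi)g,f_s)$ be a smooth compactly supported test function with $|\varphi|\le1$. The field $V=(q^Tg)X/(Q+\eta)$ satisfies $V^T\nabla_g\varphi=\chi\,\partial_s\varphi$. Integration by parts yields
$$\partial_s\mathbb E[\varphi\chi]=\mathbb E\big[\varphi\,(g^TV-\operatorname{div}V+\partial_s\chi)\big].$$
Here $\partial_s\chi=2\eta\,q^TX/(Q+\eta)^2$ and
$$g^TV-\operatorname{div}V=\frac{(q^Tg)(g^TX-\operatorname{tr}\Pi F)-q^TX}{Q+\eta}+\frac{2(q^Tg)X^TFX}{(Q+\eta)^2}.$$
We have $\mathbb E(g^TX-\operatorname{tr}\Pi F)^2\le3$, $\mathbb EQ\le2$ and $|X^TFX|\le Q$. Hence $|\partial_s\mathbb E[\varphi\chi]|\le C\|q\|/\eta$.

The distance is therefore at most $C(\sqrt\eta+\|q\|/\eta)$. Take $\eta=\|q\|^{2/3}$. ∎

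The last lemma splits the spectrum into a head and a tail, as in [18].

**Lemma 4.** *Let $T=\Sigma(\Sigma+I)^{-1}$ and $d\ge\max\{1,\operatorname{tr}T^2\}$. Let $k\ge C_0d$, where $C_0$ is a sufficiently large absolute constant. Put $S=\Sigma^{1/2}ZZ^T\Sigma^{1/2}/k$ with $Z$ of size $p\times k$, and suppose that $\gamma=1-\operatorname{tr}T/k\ne0$. For a fixed vector $y$, define*
$$v=Ty,\qquad u=\Sigma^{1/2}(I+S/\gamma)^{-1}\Sigma^{1/2}y-v.$$
*There is an event $\mathcal E$ of probability at least $1-Ce^{-ck}$, determined by $Z$, such that for all fixed $y$ and $\delta$,*
$$
\mathbb E[\|u\|1_{\mathcal E}]\le C\sqrt{d/k}\,\|v\|,\qquad
\mathbb E[|\delta^Tu|1_{\mathcal E}]\le C\sqrt{d/k}\,\|T\delta\|\,\|v\|.
$$

*Proof:* The inverse exists almost surely. Take $\Sigma$ diagonal and $\|v\|=1$, and put $\epsilon=\sqrt{d/k}$. The subscript $\mathrm h$ selects the $j_0$ eigenvalues above 1, and $\mathrm t$ selects the others. Then
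$$|\operatorname{tr}T-\operatorname{tr}\Sigma_{\rm t}|\le j_0+\operatorname{tr}\Sigma_{\rm t}^2\le4d.$$

Put $G=\gamma I+Z_{\rm t}^T\Sigma_{\rm t}Z_{\rm t}/k$. Let $\mathcal E$ be the event that
$$\tfrac12I\preceq G\preceq CI,\qquad \tfrac14I\preceq Z_{\rm h}Z_{\rm h}^T/k\preceq4I,\qquad \|\Sigma_{\rm t}Z_{\rm t}\|\le C\sqrt k.$$
All these bounds except the lower bound on $G$ follow directly from (F1) and (F2), with the stated probability.

For that lower bound, discard the eigenvalues of $\Sigma_{\rm t}$ above $\epsilon$. Their sum is at most $4d/\epsilon=4k\epsilon$. Applying (F2) to the remaining eigenvalues gives $G\succeq(1-C\epsilon)I$.

Next define
$$e=v-ZZ^Tv/k,\qquad \eta=Z^T(v+u)/\gamma-Z^Tv.$$
The definitions of $u$ and $\eta$ give

$$
\Sigma^{-1}u=e-Z\eta/k,\qquad \gamma\eta=Z^Tu+(\operatorname{tr}T/k)Z^Tv. \tag{14}
$$

Put $r=Z_{\rm t}^T\Sigma_{\rm t}e_{\rm t}+(\operatorname{tr}T/k)Z^Tv$. Eliminating $u_{\rm t}$, and then $\eta$, we obtain
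$$G\eta=Z_{\rm h}^Tu_{\rm h}+r,\qquad
\big(\Sigma_{\rm h}^{-1}+Z_{\rm h}G^{-1}Z_{\rm h}^T/k\big)u_{\rm h}=e_{\rm h}-Z_{\rm h}G^{-1}r/k.$$
On $\mathcal E$, the matrix in parentheses is at least $cI$. Bounding $u_{\rm h}$, $\eta$ and $u_{\rm t}$ in turn gives

$$
\|u\|+\|\eta\|/\sqrt k\le C\big(\|e_{\rm h}\|+\|\Sigma_{\rm t}e_{\rm t}\|+\|r\|/\sqrt k\big). \tag{15}
$$

Since $\mathbb Eee^T=(I+vv^T)/k$, the first two terms on the right have second moments at most $Cd/k$.

For the third, let $z$ be the first column of $Z$, and put $e'=e+zz^Tv/k$. This vector is independent of $z$ and satisfies $\mathbb Ee'e'^T\preceq2I/k$. The first coordinate of $r$ is
$$r_1=z_{\rm t}^T\Sigma_{\rm t}e'_{\rm t}+\frac{\operatorname{tr}T-z_{\rm t}^T\Sigma_{\rm t}z_{\rm t}}k\,z^Tv.$$
The numerator of the fraction has $L^4$ norm at most $Cd$. Hence $\mathbb E\|r\|^2/k=\mathbb Er_1^2\le Cd/k$. The right side of (15) therefore has $L^2$ norm at most $C\epsilon$, which proves the first claim.

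Finally, put $q=T\delta$, so that $\delta=(I+\Sigma^{-1})q$. By (14),
$$\delta^Tu=q^Tu+q^Te-(Z^Tq)^T\eta/k.$$
The second claim follows from (15), the identity $\mathbb E\|Z^Tq\|^2=k\|q\|^2$, and the Cauchy–Schwarz inequality. ∎

## Appendix B: Proof of Theorem 1

By rescaling the data, we may take $\kappa=1$. Put
$$M=\Sigma^2(\Sigma^2+I)^{-1},\qquad J=\Sigma(\Sigma^2+I)^{-1}.$$
Then $a=\delta^TJ\delta$, $b=\delta^TM\delta$, $J^2\preceq M$ and $\operatorname{tr}M\ge\mathrm{df}(1)$. For part (i), set $\ell=0$ below.

Let $P_k$ be the orthogonal projector onto the span of $\Sigma y,\Sigma z_1,\dots,\Sigma z_k$, and put $\nu_k=\|P_k\delta\|$. The vectors $z_j$ with $j\ge n$ are auxiliary. We first show that

$$
\mathbb E\nu_k^2\le\Big(1+\frac1{n+\ell}\Big)\bar\nu^2\qquad\text{for }1\le k\le n+\ell. \tag{16}
$$

Condition on $y$, and let the columns of $U$ be an orthonormal basis of $(\Sigma y)^\perp$. The vectors $U^T\Sigma z_j$ are independent with covariance $\Lambda=U^T\Sigma^2U$. By eigenvalue interlacing,
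$$\operatorname{tr}[\Lambda(\Lambda+I)^{-1}]\ge\operatorname{tr}M-1\ge k+3.$$
Lemma 2 and block inversion give
$$\mathbb E[I-P_k\mid y]\succeq U\big(U^T(I+\Sigma^2)U\big)^{-1}U^T=I-M-\frac{Jyy^TJ}{y^TMy}.$$
Now apply Lemma 1(ii) with $r=n+\ell$. Since $\rho^2r\ge4$,
$$\mathbb E\nu_k^2\le b+\frac{a^2+\rho^2b}{b+\rho^2r}\le\bar\nu^2+\frac br.$$
This proves (16).

*Part (i).* By (1) and (3), $\Sigma^{1/2}w$ lies in the range of $P_{n-2}$. Thus $\nu(w)\le\nu_{n-2}$. The function $x\mapsto\Phi(-\sqrt x)$ is convex and decreasing. The claim follows from (2), (16) and Jensen's inequality, because the factors $1+1/n$ cancel.

*Part (ii).* Fix $n-1\le k\le n+\ell-2$, and condition on $y,z_1,\dots,z_k$. Write $P=P_k$ and $\Pi=I-P$. Note that $\Pi\ne0$, since $p>\mathrm{df}(1)$.

The whitened test point $\xi=\Sigma^{-1/2}(x-\bar\mu)$ has law $\mathcal N(\pm\delta/2,I)$. For each training point $x_i$, the vector $\Sigma^{1/2}(x_i-\bar\mu)$ lies in the range of $P$. All distances $\|x-x_i\|$ are therefore functions of $(P\xi,\xi^T\Sigma\xi)$. For a rule in $\mathsf D$, so is the probability $\varphi(\xi)$ of choosing class 1.

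The likelihood ratios of $\mathcal N(\pm P\delta/2,I)$ with respect to $\mathcal N(0,I)$ have pointwise minimum
$$\psi(g)=\exp\big(-|\delta^TPg|/2-\nu_k^2/8\big),$$
and $\frac12\mathbb E\psi=\Phi(-\nu_k/2)$. The conditional error is at least
$$\tfrac12\,\mathbb E\big[\psi(g)\{\varphi(g+\Pi\delta/2)+1-\varphi(g-\Pi\delta/2)\}\big].$$
The two values of $\varphi$ are the same function evaluated at $(Pg,\ g^T\Sigma g\pm\delta^T\Pi\Sigma g)$. Also, $\psi$ depends only on $Pg$ and is at most $e^{-\nu_k^2/8}$. By Lemma 3, the conditional error is at least

$$
\Phi(-\nu_k/2)-Ce^{-\nu_k^2/8}\min\{1,r_k\}^{1/3},\qquad r_k=\frac{\|\Sigma\Pi\delta\|}{\|\Pi\Sigma\|_F}. \tag{17}
$$

It remains to choose $k$. We have
$$\nu_{k+1}^2-\nu_k^2=\frac{(\delta^T\Pi\Sigma z_{k+1})^2}{\|\Pi\Sigma z_{k+1}\|^2}.$$
By Markov's inequality for the denominator, this is at least $r_k^2/9$ with conditional probability at least $2\Phi(-1)-1/9>1/5$. Hence
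$$\mathbb E\big[e^{-3\nu_k^2/4}\min\{1,r_k\}^2\big]\le C\,\mathbb E\big[e^{-3\nu_k^2/4}-e^{-3\nu_{k+1}^2/4}\big].$$
The right side telescopes over the $\ell$ admissible values of $k$. For one of them, the left side is at most $C/\ell$.

For that $k$, Jensen's inequality bounds the mean of the last term of (17) by $C\ell^{-1/6}$. By (16), the mean of the first term is at least $\Phi(-\bar\nu/2)-C/\ell$.

*Part (iii).* Put $T=\Sigma(\Sigma+I)^{-1}$. Since $e\le4$ and $I+\Sigma^2\preceq(I+\Sigma)^2$,
$$
\begin{aligned}
\|\delta\|^2-\bar\nu^2&\ge\|\delta\|^2-b-\frac{a^2}{b+e}\\
&=\min_{x\in\mathbb R}\big\{\delta^T(I-x\Sigma)^2(I+\Sigma^2)^{-1}\delta+ex^2\big\}\\
&\ge\min_{x\in\mathbb R}\big\{\|\delta-(1+x)T\delta\|^2+ex^2\big\}\\
&=\|\delta\|^2+e-\frac{(A+e)^2}{B+e}.
\end{aligned}
$$
This is (5). ∎

## Appendix C: Proof of Theorem 2

Let $d=n+4$ for the comparison with $\mathsf E$, and $d=n+\ell+4$ for the comparison with $\mathsf D$. Put $\epsilon=\sqrt{d/N}$. We may assume that $\epsilon$ is below a small absolute constant, since otherwise the claims are trivial. For (7), read $t=1$ below.

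*Step 1: Choice of the parameter.* Suppose first that $p>d$. Let $\kappa$ solve $\mathrm{df}(\kappa)=d$, and put $T_0=\Sigma(\Sigma+\kappa I)^{-1}$. For $0<\theta\le1$, define
$$\kappa'=\kappa/\theta,\qquad T=\Sigma(\Sigma+\kappa'I)^{-1},\qquad \gamma=\kappa'\Big(1-\frac{\operatorname{tr}T}{N-2}\Big).$$
Comparing eigenvalues gives $\theta T_0\preceq T\preceq T_0$ and $T\preceq\theta T_0+T_0^2$. Hence
$$\operatorname{tr}T^2\le d,\qquad \operatorname{tr}T\le\theta\sqrt{pd}+d.$$
For (6), choose $\theta=t(1-(d+3)/N)$, which makes $\gamma>0$. For (7), choose any $\theta\in[1-1/N,1]$ with $\gamma\ne0$.

Put $A'=\delta^TT\delta$ and $B'=\|T\delta\|^2$. Then $A'\ge\theta A$ and $B'\le\min\{B,A'\}$.

Taking $e=0$ and $e=4$ in (5) gives $\bar\nu\sqrt B\le A$ and $\bar\nu^2\le A^2/4+2A$. Considering the cases $A\le2\bar\nu$ and $A>2\bar\nu$, we obtain $\bar\nu^2/A\le2+\bar\nu/2$. Thus, for all $x\ge0$,

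$$
\frac{A'}{\sqrt{B'}+x}\ge\frac{\theta\bar\nu}{1+x\bar\nu/A}\ge\theta(1-x)\bar\nu-2x. \tag{18}
$$

If $p\le d$, then $t=1$. Take $\kappa'=\lambda_{\min}(\Sigma)/N$, define $T,\gamma,A',B'$ as above, and put $\theta=1-1/N$ and $\bar\nu=\|\delta\|$. Then $\theta I\preceq T\preceq I$ and $\gamma>0$. The inequalities (18) hold with $A=\|\delta\|^2$. The lower bounds of Theorem 1 also hold with this $\bar\nu$, because $\Phi(-\|\delta\|/2)$ is the Bayes error.

In both cases, $\gamma$ does not depend on the means. We now rescale the data so that $\kappa'=1$.

*Step 2: Noise in the mean.* Use (1) with training size $N$, so that $\rho=2/\sqrt N$. Define
$$v=Ty,\qquad \nu_0=\frac{\delta^Tv}{\|v\|},\qquad \nu_0^-=\max\{-\nu_0,0\},$$
$$x=\rho\|Tg\|,\qquad x'=\frac{\rho|\delta^TTg|}{\sqrt{B'}},\qquad F=\frac{A'}{\sqrt{B'}+x}.$$
Then $\mathbb E(x+x')\le C\epsilon$. Since $\delta^Tv\ge A'-x'\sqrt{B'}$ and $\|v\|\le\sqrt{B'}+x$, we have $\nu_0\ge F-x'$ whenever $F>x'$. In all cases,

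$$
\nu_0\ge F-x'-\nu_0^-. \tag{19}
$$

We claim that $\mathbb E\nu_0^-\le3\rho$. Diagonalize $T$ with eigenvalues $T_1\ge T_2\ge\cdots$. For every $j$,
$$\delta_jv_j=(y_j-\rho g_j)T_jy_j\ge-\rho|g_j||v_j|.$$
The indices $j\le4$ therefore contribute at most $2\rho$ to $\mathbb E\nu_0^-$.

The other indices satisfy
$$\sum_{j>4}\delta_jv_j\ge\rho\sum_{j>4}T_j\delta_jg_j.$$
The right side is centered with variance $\rho^2B''$, where $B''=\sum_{j>4}T_j^2\delta_j^2$. If $B''>0$, apply Lemma 1(ii) with $r=0$ and $M=\operatorname{diag}(\min\{1,T_j^2/T_4^2\})$. It gives $\mathbb E\|v\|^{-2}\le1/B''$. By the Cauchy–Schwarz inequality, these indices contribute at most $\rho$. This proves the claim.

*Step 3: Noise in the covariance matrix.* Let $w=(I+S/\gamma)^{-1}m$, and write $\Sigma^{1/2}w=v+u$. Put
$$\xi_1=\frac{\|u\|}{\|v\|},\qquad \xi_2=\frac{|\delta^Tu|}{\sqrt{B'}\,\|v\|},\qquad \xi=\xi_1+\xi_2+x+x'+\nu_0^-.$$
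Apply Lemma 4 conditionally on $y$, with $k=N-2$. Together with Step 2, it gives $\mathbb E\min\{1,\xi\}\le C\epsilon$.

Suppose that $\xi\le1/2$. Since $B'\le A'$, we have $\sqrt{B'}\le F+x$. By (19),
$$\frac{\delta^T(v+u)}{\|v\|}\ge(1-\xi_2)F-x-x'-\nu_0^-.$$
Moreover, $1-\xi_1\le\|v\|/\|v+u\|\le2$. Combining these bounds with (18) yields
$$\nu(w)\ge(1-\xi)\theta\bar\nu-4\xi.$$

For all $z,\alpha,\alpha'\ge0$, we have the elementary bound
$$\Phi(-(1-\alpha)z+\alpha')\le\Phi(-z)+C(\alpha+\alpha').$$
Since $\theta\ge t(1-C\epsilon^2)$, formula (2) shows that the expected error of $w$ is at most
$$\Phi(-t\bar\nu/2)+C\epsilon.$$
All claims now follow from Theorem 1(i) and (ii). ∎

## Appendix D: Proof of Theorem 3

Let $k=n-2$ or $k=N-2$, according to the training size under discussion. Then $k\to\infty$, $k/p\to0$ and $k\rho^2\to4$.

By (2) and bounded convergence, it suffices to bound deflections in probability. For (11) and (13), we do so along an arbitrary sequence of rules, which covers the infima.

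### A. Model 1

Write $S=U\Lambda U^T$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. Choose the basis of each eigenspace uniformly at random. By (F1) and interlacing,
$$\lambda_1/\sigma\to1\ \text{in probability},\qquad \lambda_2=O_P(p/k)=o_P(\sigma).$$
We condition on $\Lambda$ and work in the basis $U$. There, $H=\operatorname{diag}(h_1,\dots,h_p)$ is fixed, while $u=U^Te_1$ and $v=U^Te_2$ are random.

*Step 1: The law of $u$ and $v$.* Under the covariance matrix $I$, the matrix $U$ is Haar distributed and independent of $\Lambda$. The likelihood ratio of Model 1 depends on $U$ only through $u$. Therefore $u$ has density on the sphere proportional to
$$\exp\Big(\frac k2(1-1/\sigma)\sum_i\lambda_iu_i^2\Big),$$
and, given $u$, the vector $v$ is uniform on the unit sphere of $u^\perp$.

For $i\ge2$, put
$$\omega_i=\frac1{k(1-1/\sigma)(\lambda_1-\lambda_i)}=\frac{1+o_P(1)}{k\sigma},$$
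where the estimate is uniform in $i$. Then $\omega=\sum_{i\ge2}\omega_i=O_P(1/k)$.

Let $u'=(u_2,\dots,u_p)$. Relative to $\mathcal N(0,\operatorname{diag}(\omega_i))$, its density is proportional to $(1-\|u'\|^2)^{-1/2}1\{\|u'\|<1\}$.

This factor tends to 1 in Gaussian $L^1$. Indeed, given its direction, the Gaussian radius $x$ has density proportional to $x^{p-2}e^{-x^2/(2\omega_*)}$, with $\omega_*\le\max_i\omega_i=o_P(1/p)$. This density concentrates at zero and decreases on $[1/4,1]$. It therefore tends to zero uniformly on $[1/2,1]$, where $(1-x^2)^{-1/2}$ is integrable.

We may thus treat $u_2,\dots,u_p$ as independent $\mathcal N(0,\omega_i)$ variables, at a vanishing cost in total variation.

*Step 2: The deflection.* Put $\Pi=I-uu^T$. With an independent standard Gaussian vector $\tilde g$, write
$$\sqrt{sR}\,v=\alpha\Pi\tilde g,\qquad \alpha=\sqrt{sR}/\|\Pi\tilde g\|.$$
Then $\alpha^2=(1+o_P(1))s/\sqrt{np}=O_P(1/k)$. By (1),
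$$m=\beta'\sqrt\sigma\,u+\alpha\tilde g+\rho g,\qquad \beta'=\beta+o_P(1).$$

For $w=Hm$, put $q_1=\sqrt\sigma\,u^Tw$ and $q_2=\sqrt{sR}\,v^Tw$. Then

$$
\nu(w)=\frac{\beta q_1+q_2}{\sqrt{(1-1/\sigma)q_1^2+\|w\|^2}}. \tag{20}
$$

Let $H'=\operatorname{diag}(h_2,\dots,h_p)$ and $E^2=\sigma h_1^2+\|H'\|_F^2/k$. We may assume $E>0$, since otherwise $\nu(w)=0$.

We first check that $E=O_P(\|w\|)$. The first coordinate satisfies $|w_1|=(\beta+o_P(1))\sqrt\sigma\,|h_1|$. Given $(u,v)$, the variable $\|w\|^2$ has the form in Lemma 1(i), with mean at least $\rho^2\|H'\|_F^2$. That lemma gives $\rho\|H'\|_F=O_P(\|w\|)$, as required.

Next, $\sqrt\sigma\,\|Hu\|=O_P(E)$. Computing variances of Gaussian linear, bilinear and quadratic forms, we obtain

$$
\begin{aligned}
q_1&=\beta'\sigma\,u^THu+O_P(E/\sqrt k),\\
\sigma\,u'^TH'u'&=\sigma\sum_{i\ge2}h_i\omega_i+O_P(E/\sqrt k),\\
q_2&=\alpha^2\operatorname{tr}H'+O_P(\|w\|/\sqrt k).
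\end{aligned} \tag{21}
$$

For the last line, use $q_2=\alpha\tilde g^THm-\alpha(u^T\tilde g)(u^Tw)$ and expand $m$.

*Step 3: PSD estimators.* Let $k=N-2$ and $H\succeq0$. Positivity gives
$$u^THu\ge u'^TH'u',\qquad \sigma\sum_{i\ge2}h_i\omega_i=(1+o_P(1))\frac{\operatorname{tr}H'}k.$$
Since $k\alpha^2\to\tau s$, (21) yields
$$q_1\ge(\beta+o_P(1))\frac{\operatorname{tr}H'}k-o_P(\|w\|),\qquad
q_2=(\tau s+o_P(1))\frac{\operatorname{tr}H'}k+o_P(\|w\|).$$
Hence $q_2\le(\tau s/\beta+o_P(1))|q_1|+o_P(\|w\|)$. The denominator in (20) is at least $\max\{|q_1|,\|w\|\}$. Thus $\nu(w)\le\beta+\tau s/\beta+o_P(1)$, which proves (11).

*Step 4: An indefinite estimator.* Let $k=n-2$ and $\zeta=(\beta^2+4)/s$. Choose $H'=I$ and
$$h_1=\frac{\zeta R/\sigma-\omega}{1-\omega},$$
with $h_1=0$ on the negligible event $\omega\ge1$. This defines a member of $\mathsf E$, with $h_1<0$ with probability tending to one.

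We have $\sqrt\sigma\,|h_1|=o_P(R)$. By the law of large numbers, $\|w\|^2/R^2\to\beta^2+4$. Moreover,
$$\sigma\,u^THu=\zeta R+\sigma(1-h_1)(\|u'\|^2-\omega)=\zeta R+o_P(R).$$
By (21), $q_1/R\to\beta\zeta$ and $q_2/R\to s$. Therefore
$$\nu(w)\to\frac{\beta^2\zeta+s}{\sqrt{\beta^2\zeta^2+\beta^2+4}}=\sqrt{\beta^2+\frac{s^2}{\beta^2+4}}.$$

For the matching lower bound on the error, apply Theorem 1(ii) with $\ell=\lceil\sqrt n\rceil$ and $\mathrm{df}(\kappa)=n+\ell+4$. Here $\kappa/R\to1$, $b\to\beta^2$ and $a\to s$. This proves (10).

### B. Model 2

Let $Z_{\rm h}$ consist of the first two rows $x_1^T,x_2^T$ of $Z$, and let $Z_{\rm t}$ consist of the others. By (F1), $\|Z_{\rm t}^TZ_{\rm t}/p-I\|\to0$ and $\|Z_{\rm h}Z_{\rm h}^T/k-I\|\to0$ in probability.

*Step 1: A PSD estimator.* Let $k=n-2$. Then
$$\frac{Z^T\Sigma Z}k=\frac{p-2}kI+R\Big(W+\sum_{j=1}^2K_j\frac{x_jx_j^T}k\Big),\qquad
W=\frac{Z_{\rm t}^TZ_{\rm t}-(p-2)I}{kR}.$$
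The matrix $W$ is orthogonally invariant and independent of $x_1,x_2$. Its spectral distribution converges to the semicircle law on $[-2,2]$ [26]. By (F1), its extreme eigenvalues converge to $\pm2$.

For such a matrix, [27, Theorems 2.1 and 2.2] describe the addition of an independent rank-two matrix with eigenvalues $K_1>K_2>1$. The sum has two isolated eigenvalues, converging to $K_j+1/K_j$. Their eigenvectors have limiting squared overlap $1-K_j^{-2}$ with the corresponding eigenvector of the perturbation, and overlap zero with the other.

Our perturbation is within $o_P(1)$ in norm of one of this form. Hence the two leading unit eigenvectors $v_1,v_2$ of $Z^T\Sigma Z$ satisfy
$$(v_j^Tx_l)^2/k\to(1-K_j^{-2})\,1\{j=l\}.$$

Put $y_j=\Sigma^{1/2}Zv_j/\sqrt k$. This is an eigenvector of $S$ whose squared norm is its eigenvalue. Thus $H=\sum_jK_j^{-2}y_jy_j^T$ defines a member of $\mathsf P$.

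Let $b_j=\Sigma^{1/2}y_j/(K_jR)$. By the limits above, $b_1$ and $b_2$ are asymptotically orthonormal, and $(b_j^T\delta)^2\to\beta_j^2(1-K_j^{-2})$. Since
$$\Sigma^{1/2}Hm=R^2\sum_jb_j\,b_j^T(\delta+\rho g)$$
and $g$ is independent of $Z$, the deflection converges to $\big(\sum_j\beta_j^2(1-K_j^{-2})\big)^{1/2}$. This proves (12).

*Step 2: Linear shrinkage.* Let $k=N-2$, $\gamma>0$ and $w=(I+S/\gamma)^{-1}m$. Put $x=\Sigma_{\rm h}^{1/2}w_{\rm h}$ and $G=Z_{\rm t}^TZ_{\rm t}+k\gamma I$. Eliminating $w_{\rm t}$ gives
$$\big(\Sigma_{\rm h}^{-1}+Z_{\rm h}G^{-1}Z_{\rm h}^T\big)x=\delta_{\rm h}+\rho g_{\rm h}-\rho Z_{\rm h}G^{-1}Z_{\rm t}^Tg_{\rm t}.$$
Since $\|Z_{\rm t}^Tg_{\rm t}\|=O_P(\sqrt{kp})$, the last term is $O_P(\sqrt{k/p})$, uniformly in $\gamma$.

Put $\tau'=Rk/(p+k\gamma)$, so that $0<\tau'\le\tau+o(1)$. The matrix on the left equals
$$R^{-1}\big(\operatorname{diag}(K_j^{-1}+\tau')+o_P(1)\big),$$
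again uniformly in $\gamma$. Hence
$$\frac{x_j}R=\frac{\beta_jK_j}{1+\tau'K_j}+o_P(1).$$
Because $\mu_{\rm t}=0$,
$$\nu(w)\le\frac{|\delta_{\rm h}^Tx|}{\|x\|}=\frac{\beta_1^2+f'\beta_2^2}{\sqrt{\beta_1^2+f'^2\beta_2^2}}+o_P(1),\qquad
f'=\frac{K_2(1+\tau'K_1)}{K_1(1+\tau'K_2)}.$$
The number $f'$ is less than one and increases with $\tau'$. The main term increases with $f'$ on $(0,1]$. This proves (13). ∎
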